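# Task Offloading with Non-Convex Deadline Penalties: Worst-Case Linear Loss of the Whittle Index Policy and a Cube-Root Remedy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a large-scale asynchronous mobile edge computing (MEC) system, $N$ users with deadlines share $M$ servers, and the users with the largest Whittle indices (WI) are served. The existing theory assumes a convex penalty for unfinished work, but a penalty that counts failed tasks is not convex. We ask which penalties the WI policy can handle.

We study the long-run average reward in *regular* systems. These have independent heterogeneous users, bounded tasks, arrival probabilities bounded away from one, nonnegative energy savings with bounded densities, and congested servers with price-sensitive demand. We derive the WI in closed form for every nondecreasing penalty, and prove that the WI policy is asymptotically optimal on all regular systems if and only if the penalty is convex. For a convex penalty, its total loss per slot against Whittle's relaxation is bounded independently of $N$. For every non-convex penalty, there are regular systems in which it synchronizes the users and loses $\Omega(N)$. In these systems every policy, even a clairvoyant one, loses $\Omega(N^{1/3})$ against the relaxation. Finally, we give a damped index policy that uses no statistical knowledge and loses $O(N^{1/3})$ in every regular system, matching this lower bound.

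## I. Introduction

### A. Index Policies for Mobile Edge Computing

MEC lets a mobile device send part of its work to a server at a nearby base station (BS). When users outnumber servers, the BS must decide in every slot whom to serve, weighing energy against deadlines.

Xu et al. [1] modelled this decision as a restless multi-armed bandit (RMAB) [2]. Each offloading saves energy, and a task that expires with $x$ subtasks unfinished pays a penalty $F(x)$. They obtained the WI in closed form, so that each user reports one number and the BS only has to sort the reports. In their simulations this policy is close to the upper bound given by Whittle's relaxation.

### B. The Shape of the Deadline Penalty

Three penalties are relevant in [1]. The analysis uses $F(x)=\alpha x^2$. The simulations use $\alpha+0.1x^2$, which, read as a charge on unfinished tasks only, is non-convex when $\alpha>0.2$. The task completion ratio corresponds to $F(x)=\alpha\mathbf 1(x>0)$, which is also non-convex.

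It is therefore natural to ask whether the shape of $F$ affects only the formula for the index, or also the quality of the policy. We show that it affects both. Under a non-convex penalty, serving a task can raise its index, so tasks that have started keep their servers. A surplus of admissions in one slot then causes a shortfall in the next, and a surplus after that. Nothing need damp this oscillation, and random arrivals can build it up until it involves a constant fraction of the users.

### C. Contribution

Loss below means total average reward per slot, measured against Whittle's relaxation. The loss bounds concern regular systems (Definition 1).

- For every nondecreasing $F$ and nonnegative energy saving, we establish indexability and give the WI in closed form (Theorem 1).
- For convex $F$, the WI policy loses $O(1)$ (Theorem 2).
- For every non-convex $F$, we construct systems in which the WI policy loses $\Omega(N)$ and every policy loses $\Omega(N^{1/3})$ (Theorem 3).
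- For every nondecreasing $F$, a damped index policy loses $O(N^{1/3})$ (Theorem 4). It keeps the report-and-sort implementation of [1].

### D. Related Work

The closest works are [1] and the deadline scheduling model of Yu, Xu and Tong [3]. Both derive the WI for convex penalties, and [3] proves asymptotic optimality in light traffic. We treat congested systems and all nondecreasing penalties.

For RMABs with finitely many arm types and states, the WI policy is asymptotically optimal under a global attractor condition [4]–[6]. Indexability alone is known to be insufficient [4], [7]. Our contribution on this point is an exact criterion, stated in terms of the penalty, for an applied model.

Other policies avoid the attractor condition by using the transition laws [8]. For fully heterogeneous finite-state arms, Zhang, Hong and Wang [9] obtain a total loss of $O(\sqrt N)$. Bounded total gaps in weakly coupled problems are studied in [10]. Theorem 3 shows that, against the relaxation, bounded loss cannot be guaranteed here for non-convex penalties.

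Cube-root losses are known in dynamic pricing for large queues and reusable resources [11], [12], and the balance of two costs behind our exponent is familiar from that literature. The proof of Theorem 4 also adapts two classical ideas: leave-one-out stability [13], and the non-expansiveness of order-preserving maps that conserve mass [14].

### E. Organization

Section II gives the model and Section III its relaxation. Section IV analyses the WI policy, Section V develops the damped index policy, and Section VI concludes. The theorems are proved in the appendices.

*Notation:* $x^+=\max(x,0)$, and $\mathbf 1(\cdot)$ is the indicator function. For a random sequence, $\langle y_t\rangle=\limsup_{T\to\infty}T^{-1}\sum_{t\le T}\mathbb E y_t$. The positive constants $c$ and $C$ may change from line to line. They depend only on $F$ and on the constants $D,\epsilon$ of Definition 1.

## II. System Model

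### A. Task Arrival Model

We use the model of [1]. There are $N$ independent users and $M<N$ servers. Slots are numbered $t=1,2,\dots$, and the system starts empty.

Whenever user $i$ carries no task over from the previous slot, a task arrives with probability $Q_i$. Its type $(L,B,E)$ is drawn independently from a law that may depend on $i$, and is revealed on arrival. The task has $B$ subtasks and energy saving $E\ge0$. It stays for exactly $L$ slots, whether or not it is finished.

Let $\sigma_{i,t}$ record the type and the age $a\in\{0,\dots,L-1\}$ of the current task, or the fact that the user is idle. The Markov chain $\sigma_{i,t}$ does not depend on the policy. We write $\nu_i$ for its long-run rate of task arrivals.

### B. Computation and Reward Model

The state of a task is $(\tau,b)$, where $\tau=L-a$ and $b$ is the number of unfinished subtasks. An idle user has $b=0$. In each slot the BS selects $M$ users, and $u_{i,t}\in\{0,1\}$ indicates selection.

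A selected user processes $k=k_i\ge2$ subtasks, and any other user processes one. A selection is *useful* if $b>0$, in which case it earns $E$. After $a$ slots and $x$ selections,
$$b=(B-a-(k-1)x)^+ . \tag{1}$$
This also holds if $x$ counts only the useful selections.

An expiring task pays $F$ of its unfinished work. Throughout, $F$ is nondecreasing on $\{0,1,\dots\}$ with $F(0)=0$. It is *convex* if its increments are nondecreasing. A task with $x$ useful selections therefore earns
$$f(x)=Ex-F\big((B-L-(k-1)x)^+\big),\qquad 0\le x\le X\triangleq\min\{L,\lceil B/k\rceil\}. \tag{2}$$
Every selection at an age $a<X$ is useful, so each of these values of $x$ can occur.

Let $R_{\mathcal G}$ be the lower limit of the expected total reward per slot under policy $\mathcal G$. Let $R_{\rm Opt}$ be its supremum over policies that do not see future arrivals.

## III. Relaxation and Loss

### A. Whittle Relaxation

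Requiring $M$ selections only on average gives the upper bound
$$R_{\rm Relax}=\min_{\lambda\ge0}\Big\{\lambda M+\sum_i\nu_i\,\mathbb E_i\max_x\,[f(x)-\lambda x]\Big\}, \tag{3}$$
where $\mathbb E_i$ averages over the task type of user $i$. The *loss* of a policy is $R_{\rm Relax}-R_{\mathcal G}$.

Let $\bar f$ be the least concave majorant of $f$, with slopes
$$w_j=\bar f(j)-\bar f(j-1),\qquad j=1,\dots,X .$$
If no slope equals $\lambda$, the unique maximizer in (3) is $\#\{j:w_j>\lambda\}$. The mean demand for servers at price $\lambda$ is thus
$$d(\lambda)=\sum_i\nu_i\,\mathbb E_i\,\#\{j:w_j>\lambda\}\le N .$$

### B. Regular Systems

**Definition 1.** Fix an integer $D$ and $\epsilon>0$. A system is *regular* if the following conditions hold.

- (R1) $1\le L,B\le D$, $\;2\le k_i\le D$, $\;0\le E\le D$, and $Q_i\le1-\epsilon$.
- (R2) Given $(L,B)$, the saving $E$ has a density bounded by $1/\epsilon$.
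- (R3) Some $\lambda^*\ge\epsilon$ satisfies $d(\lambda^*)=M$, and $d(\lambda)-d(\lambda')\ge\epsilon N(\lambda'-\lambda)$ whenever $\lambda^*-\epsilon\le\lambda\le\lambda'\le\lambda^*+\epsilon$.

Condition (R2) reflects continuous channel fading. Condition (R3) says that servers are scarce and that demand responds to their price. All users may have different laws.

By (R1), from any state a user is idle $D$ slots later with probability at least $\epsilon^D$. Hence, for some $\rho=\rho(D,\epsilon)\in(0,1)$,
$$\big\|\mathbb P(\sigma_{i,t+r}\in\cdot\mid\sigma_{i,t})-\text{stationary law}\big\|_{\rm TV}\le C\rho^r . \tag{4}$$

### C. Loss Decomposition

Let $I_t$ be $M$ minus the number of useful selections in slot $t$. Define the loss of a task with $x$ useful selections by
$$\ell(x)=\max_y\,[f(y)-\lambda^*y]-[f(x)-\lambda^*x]\in[0,C].$$

**Proposition 1.** In a regular system, every policy, including one that sees future arrivals, satisfies
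$$R_{\rm Relax}-R_{\mathcal G}=\Big\langle\lambda^*I_t+\sum_{\text{tasks expiring in slot }t}\ell(x)\Big\rangle . \tag{5}$$

*Proof.* The function minimized in (3) is convex with derivative $M-d(\lambda)$, so $\lambda^*$ is a minimizer. Sum the identity $f(x)=\max_y[f(y)-\lambda^*y]+\lambda^*x-\ell(x)$ over the tasks that expire by slot $T$. Up to $O(N)$, the left side is the total reward and $\sum x=MT-\sum_{t\le T}I_t$. Take expectations, divide by $T$, and let $T\to\infty$. ∎

## IV. Whittle Index Policy Under a General Penalty

### A. Indexability and Whittle Index

Consider one user with discount factor $\beta$ who pays $\delta$ per selection. The arm is *indexable*, with index $\omega^\beta$, if in each state $s$ the passive action is optimal exactly when $\delta\ge\omega^\beta(s)$ [2].

For a state $(\tau,b)$, let
$$\pi(m)=F\big((b-k\tau+(k-1)m)^+\big)$$
be the penalty paid if $m$ of the remaining slots are passive.

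**Theorem 1.** For every nondecreasing $F$, every $E\ge0$ and every $0<\beta<1$, the arm is indexable. Its index is $0$ if $b=0$, and otherwise
$$\omega^\beta(\tau,b)=E+\beta^{\tau-1}\min_{1\le m\le\tau}\frac{\pi(m)-\pi(0)}{1+\beta+\dots+\beta^{m-1}} . \tag{6}$$

*Proof.* See Appendix A. ∎

For the average reward we use the limit $\omega=\lim_{\beta\to1}\omega^\beta$. The *WI policy* selects the $M$ users with the largest $\omega$, breaking ties arbitrarily. Two cases illustrate (6).

- If $F$ is convex, the minimum is at $m=1$, and we recover [1, Theorem 2].
- If $F(x)=\alpha\mathbf 1(x>0)$, a task with $k\tau-k+2\le b\le k\tau$ has $\omega=E+\alpha/\tau$. Its index rises each time it is served.

### B. Convex Penalties

**Theorem 2.** If $F$ is convex, then $R_{\rm Relax}-R_{\rm WI}\le C$ in every regular system.

*Proof.* See Appendix B. ∎

Convexity makes the index monotone in the unfinished work. As a result, the cutoff between selected and unselected users contracts towards $\lambda^*$. No attractor condition has to be assumed.

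### C. Non-Convex Penalties

If $F$ is not convex, there is an integer $q\ge0$ with
$$h\triangleq F(q+1)-\tfrac12\big(F(q)+F(q+2)\big)>0 .$$
Put $\gamma=\frac12(F(q+2)-F(q))$. Monotonicity of $F$ gives $\gamma\ge h$.

For $n$ a multiple of $6$, define the *two-class system* by $N=2n$, $M=5n/6$, $k_i=2$ and $Q_i=1/2$, with the following tasks.

- $n$ users have *short* tasks, with $L=1$, $B=2$ and $E$ uniform on $[\gamma+2h,\gamma+3h]$.
- $n$ users have *long* tasks, with $L=2$, $B=q+4$ and $E$ uniform on $[0,h]$.

For a long task, write $w=E+\gamma$. Then
$$f(1)-f(0)=w-h,\qquad f(2)-f(1)=w+h, \tag{7}$$
so both slopes of $\bar f$ equal $w$. The arrival rates are $1/2$ for short tasks and $1/3$ for long ones. Hence $d(\lambda)=\frac n2+\frac{2n}3\mathbb P(w>\lambda)$ on $[\gamma,\gamma+h]$. The system is regular, with $\lambda^*=\gamma+h/2$ and with $D,\epsilon$ depending only on $F$.

Let $Y_t$ be the number of long tasks that arrive and are selected in slot $t$.

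**Theorem 3.** Let $F$ be non-convex. In the two-class system, for all sufficiently large $n$:

(a) the WI policy satisfies $R_{\rm Relax}-R_{\rm WI}\ge cN$ and $\langle|Y_t-Y_{t-1}|\rangle\ge cN$;

(b) every policy $\mathcal G$, even one that sees all future arrivals, satisfies $R_{\rm Relax}-R_{\mathcal G}\ge cN^{1/3}$.

*Proof.* See Appendix C. ∎

In the long run, the number of arrivals varies by only $O(\sqrt N)$ from slot to slot. The WI policy turns this into a variation of order $N$ in the number of admissions. This is the sense in which it synchronizes the users.

**Remark 1.** Keeping the formula of [1], that is, the term $m=1$ of (6) with $\beta\to1$, also gives linear worst-case loss for every non-convex $F$. To see this, make $E$ uniform on $[0,h/3]$ for long tasks. Give short tasks $B=q+3$ and $E$ uniform on $[4h/3,5h/3]$. Then $\lambda^*=\gamma+h/6$, and the slope and index of a short task lie in $[\gamma+h/3,\gamma+2h/3]$.

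The formula gives new and already served long tasks the larger index $w+h$. For large $t$, with probability $1-e^{-cn}$, between $7n/12$ and $3n/4$ long tasks are present in each of slots $t-1$ and $t$. All long tasks are then served in slot $t$, which leaves at most $n/4$ servers for a $\mathrm{Bin}(n,1/2)$ number of short tasks. Each unserved short task has $\ell\ge h/6$, so (5) gives a loss of $\Omega(N)$.

## V. Damped Index Based Task Offloading Policy

### A. The Damped Index

In the two-class system, the WI of a long task is $w$ on arrival. It becomes $w+h$ if the task is served and $w-h$ if it is not. This discourages half-finished tasks, but it also lets the cutoff wander over an interval of fixed width. We keep the mechanism and shrink its size to
$$\eta=N^{-1/3}.$$

Split the ages $0,\dots,X-1$ of a task into *blocks*, the maximal runs on which $w_{a+1}$ is constant. The *base index* is $v_{i,t}=w_{a+1}$ if user $i$ has a task of age $a<X$, and $v_{i,t}=-2$ otherwise. It depends only on $\sigma_{i,t}$.

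**Definition 2 (Damped index policy).** User $i$ reports
$$\psi_{i,t}=\begin{cases}v_{i,t}+\eta\,(2u_{i,t-1}-1),&\text{if slots }t-1\text{ and }t\text{ lie in one block of its task},\\ v_{i,t},&\text{otherwise.}\end{cases} \tag{8}$$
The damped index (DI) policy selects the $M$ largest reports, breaking ties by a fixed order of the users.

A user needs only its own task and speed $k_i$, the penalty $F$, the number $N$, and whether it was selected in the previous slot. Neither $\lambda^*$ nor any probability law is used.

### B. Performance

**Theorem 4.** For every nondecreasing $F$, $R_{\rm Relax}-R_{\rm DI}\le CN^{1/3}$ in every regular system.

*Proof.* See Appendix D. ∎

The loss has two parts. Serving the wrong blocks costs $O(N\eta^2)$, and changing a decision inside a block costs $O(1/\eta)$. The choice $\eta=N^{-1/3}$ balances them.

**Corollary 1.** Fix a nondecreasing $F$.

(a) The quantity $(R_{\rm Opt}-R_{\rm WI})/N$ tends to zero for every $D,\epsilon$ and every sequence of regular systems with $N\to\infty$ if and only if $F$ is convex.

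(b) Let $F$ be non-convex, with $D$ large enough and $\epsilon$ small enough. As $N\to\infty$ through multiples of $12$, the supremum over regular systems of $R_{\rm Opt}-R_{\rm WI}$ is $\Theta(N)$, and that of $R_{\rm Relax}-R_{\rm Opt}$ is $\Theta(N^{1/3})$.

*Proof.* Combine Theorems 2–4 with $R_{\rm DI}\le R_{\rm Opt}\le R_{\rm Relax}$. By (5), every policy loses at most $CN$. ∎

### C. Discussion

The lower bounds are worst-case statements. In the two-class system, all tasks near the cutoff have the same length, and we do not claim that the WI policy fails in every system with a non-convex penalty. The exponent $1/3$ is sharp for the distance to the relaxation. The distance from the DI policy to the optimal policy may be smaller.

Our loss bounds do not cover a fixed discount factor, or the negative energy savings that deep fades can cause. We have not optimized the constants.

## VI. Conclusions

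With nonnegative energy savings, the offloading problem is indexable for every nondecreasing penalty. However, the WI policy is asymptotically optimal across regular systems exactly when the penalty is convex. For non-convex penalties, including the one that counts failed tasks, the best worst-case loss against the relaxation has order $N^{1/3}$. A damped index attains this order with one scalar report per user and slot.

## Appendix A: Proof of Theorem 1

Future tasks do not depend on the actions, so it suffices to optimize the current task. If $b=0$, a selection only incurs the charge $\delta$, and the index is $0$. Now let $b>0$.

*Case 1: $\delta<E$.* Take a schedule that starts with a passive slot.

If it has a useful selection, move the first one, made $s\ge1$ slots from now, to the present slot. There is no other selection in between, and the states after that slot are unchanged. The gain is $(1-\beta^s)(E-\delta)>0$.

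If it has no useful selection, add a selection now. The gain is at least $E-\delta>0$. In both cases the passive action is not optimal.

*Case 2: $\delta\ge E$.* Each selection earns at most $E-\delta\le0$ net of the charge. A schedule with $m$ passive slots is therefore worth at most
$$J(m)=(E-\delta)\sum_{s=m}^{\tau-1}\beta^s-\beta^{\tau-1}\pi(m).$$
The schedule that puts its $m$ passive slots first attains $J(m)$ if all its selections are useful. Otherwise its last selection is useless, so $\pi(m+1)=0$ and $J(m+1)\ge J(m)$. Hence this schedule attains $J(m)$ when $m$ is the largest maximizer of $J$.

It follows that the passive action is optimal if and only if $J(m)\ge J(0)$ for some $m\ge1$. This is equivalent to $\delta\ge\omega^\beta(\tau,b)$. Since $\omega^\beta\ge E$, the two cases together prove the theorem. ∎

## Appendix B: Proof of Theorem 2

*1) Threshold trajectories.* Consider one task without discounting, with charge $\lambda$ per selection. The value of each action in a state $s$ is nonincreasing and $D$-Lipschitz in $\lambda$, so the difference of the two values is $D$-Lipschitz. Letting $\beta\to1$ in Theorem 1 shows that selection is optimal for $\lambda<\omega(s)$ and passivity is optimal for $\lambda>\omega(s)$. The difference therefore vanishes at $\omega(s)$. This has two consequences.

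First, for $\lambda\ge0$, the *$\lambda$-trajectory*, which selects exactly when $\omega>\lambda$, maximizes $f(x)-\lambda x$. Let $\omega^\lambda_{i,t}$ be the index of user $i$ along this trajectory. It is a function of $\sigma_{i,t}$. By (R2), the stationary mean of $\#\{i:\omega^\lambda_{i,t}>\lambda\}$ is $d(\lambda)$.

Second, call an action taken with $b>0$ *wrong* if it selects when $\omega<\lambda^*$ or does not select when $\omega>\lambda^*$. Treating useless selections as passive and telescoping the Bellman equation gives
$$\ell(x)\le D\sum_{\text{wrong actions on the task}}|\omega-\lambda^*| . \tag{9}$$

*2) Counting estimates.* For a class $(k,L,B,a)$ and an interval $J$, count the users in that class in slot $t$ with $E\in J$. Let $N\zeta_t$ be the supremum, over classes and intervals, of the deviation of this count from its stationary mean.

The users are independent. By symmetrization, followed by Doob's inequality with the users sorted by $E$, the largest deviation from the actual mean has second moment at most $CN$. With (4), this gives
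$$\limsup_{t\to\infty}\mathbb E\zeta_t^2\le C/N . \tag{10}$$

Every index with $b>0$ belongs to $E+\Gamma$, where the finite set $\Gamma$ depends only on $F$ and $D$. Within a class, the event $\omega^\lambda_{i,t}>\lambda$ is thus a union of at most $|\Gamma|+1$ intervals of $E$. Write $\omega_{i,t}$ for the actual index. There is a constant $C_1$ such that, for all $\lambda\ge0$ and all intervals $J\subset(0,\infty)$,
$$\big|\#\{i:\omega^\lambda_{i,t}>\lambda\}-d(\lambda)\big|\le C_1N\zeta_t,\qquad \#\{i:\omega_{i,t}\in J\}\le C_1N(|J|+\zeta_t). \tag{11}$$
All prices used below lie in a bounded range. By (R3) and the monotonicity of $d$, some $c_1\in(0,C_1)$ satisfies $|d(\lambda)-M|\ge c_1N|\lambda-\lambda^*|$ on that range.

*3) Comparison.* Let $\lambda_t$ be the $(M+1)$-th largest index in slot $t$. Since $F$ is convex and $E\ge0$, the index $\omega(\tau,b)$ is nondecreasing in $b$.

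Suppose $\lambda>\lambda_s$ for all earlier slots $s$ of a task. Whenever the actual trajectory and the $\lambda$-trajectory have had equally many selections, their indices agree. A selection by the $\lambda$-trajectory then forces an actual selection. The actual number of selections therefore never falls behind, and (1) gives $\omega_{i,t}\le\omega^\lambda_{i,t}$.

In the same way, $\omega_{i,t}\ge\omega^\lambda_{i,t}$ if $\lambda<\lambda_s$ for all those slots. This inequality also holds almost surely for $\lambda=0$, because the $0$-trajectory selects whenever $b>0$.

*4) Contraction.* Put $z_t=|\lambda_t-\lambda^*|$, with $z_t=0$ for $t\le0$. Let $Z=1/N+\max_{t-D\le s\le t}z_s$ and $\theta=1-c_1/C_1$.

If $\lambda_t\ge\lambda^*$, apply Step 3 and (11) with $\lambda=\lambda^*+Z$ and $J=[\lambda_t,\lambda]$:
$$M<\#\{i:\omega_{i,t}\ge\lambda_t\}\le M-c_1NZ+C_1N(Z-z_t+2\zeta_t).$$
If $\lambda_t<\lambda^*$, put $Z'=\min(Z,\lambda^*)$, and use $\lambda=\lambda^*-Z'$ and $J=(\lambda,\lambda_t]$:
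$$M\ge\#\{i:\omega_{i,t}>\lambda_t\}\ge M+c_1NZ'-C_1N(Z'-z_t+2\zeta_t).$$
Both cases give $z_t\le\theta Z+2\zeta_t$. Separating the case in which the maximum in $Z$ is attained at $s=t$, we obtain
$$z_t\le\theta\max_{t-D\le s<t}z_s+\zeta'_t,\qquad \zeta'_t=\frac{2\zeta_t+1/N}{1-\theta}.$$
By induction, $z_t\le\sum_{r=0}^{t-1}\theta^{r/D}\zeta'_{t-r}$. Minkowski's inequality and (10) now yield $\limsup_t\mathbb Ez_t^2\le C/N$.

*5) The loss.* A wrong action in slot $t$ requires an index between $\lambda_t$ and $\lambda^*$. By (11), slot $t$ contributes at most $CNz_t(z_t+\zeta_t)$ to the sum of (9) over all tasks.

Also, $I_t>0$ forces $\lambda_t=0$, so $\lambda^*I_t\le Nz_t^2/\epsilon$. Both contributions have long-run mean at most $C$, and (5) completes the proof. ∎

## Appendix C: Proof of Theorem 3

*1) Estimates valid for every policy.* Let $g=R_{\rm Relax}-R_{\mathcal G}$. Let $H_t$ be the number of short tasks in slot $t$. The $H_t$ are independent $\mathrm{Bin}(n,1/2)$ variables. Put
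$$\xi_t=H_t-n/2,\qquad y_t=Y_t-n/6 .$$
Let $e_t$ be the sum of three counts: $I_t$, the number of unserved short tasks in slot $t$, and the number of long tasks that arrive in slot $t-1$ and are served exactly once. Counting the $M$ servers in slot $t$ gives
$$|y_t+y_{t-1}+\xi_t|\le e_t . \tag{12}$$

By (7), a long task served once has $\ell=h+|w-\lambda^*|$. An unserved short task has $\ell\ge h$, and $\lambda^*\ge h$. Hence (5) gives
$$\langle e_t\rangle\le g/h . \tag{13}$$

Among the long tasks arriving in slot $t$, let $Y_t^*$ be the number with $w>\lambda^*$, and let $V_t$ be their total loss over all these arrivals. At least $|Y_t-Y_t^*|$ of them receive a first action different from $\mathbf 1(w>\lambda^*)$. Each such task has $\ell\ge|w-\lambda^*|$.

The expected number of these arrivals with $|w-\lambda^*|\le r$ is at most $2nr/h$. Therefore, for every $r\ge0$,
$$\mathbb EV_t\ge r\big(\mathbb E|Y_t-Y_t^*|-2nr/h\big).$$
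Optimizing over $r$ gives $\mathbb E|Y_t-Y_t^*|\le\sqrt{8n\,\mathbb EV_t/h}$. The variable $Y_t^*$ is binomial with mean tending to $n/6$. By Jensen's inequality and (5),
$$\langle|y_t|\rangle\le\sqrt n+\sqrt{8ng/h}. \tag{14}$$

Finally, let $S_{t,K}=\sum_{s=t+1}^{t+K}(-1)^s\xi_s$. It is a sum of $nK$ independent fair $\pm\frac12$ variables. Its second moment is $nK/4$, and its fourth moment is at most $3(nK/4)^2$. The Paley–Zygmund inequality gives
$$\mathbb P\big(|S_{t,K}|\ge\sqrt{nK}/4\big)\ge3/16 . \tag{15}$$

*2) Proof of (b).* Summing the expression inside (12) with alternating signs gives
$$|S_{t,K}|\le|y_t|+|y_{t+K}|+\sum_{s=t+1}^{t+K}e_s .$$
Take expectations, average over $t$, and use (13)–(15). For some constant $C_2$ and every $K\ge1$,
$$\sqrt{nK}\le C_2\sqrt{n(1+g)}+C_2Kg .$$
Choose $K=\lceil4C_2^2(1+g)\rceil$. The first term on the right is then at most half the left side. Thus $n\le4C_2^2Kg^2\le C(1+g)g^2$, and $g\ge cn^{1/3}$.

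*3) Proof of (a).* By (6), a long task has index $w$ on arrival. In its second slot it has index $w+h$ if it was served, and $w-h$ if it was not. Almost surely $\gamma<w<\gamma+h$, so the WI policy ranks the users in this order: short tasks, long tasks already served, new long tasks, and all others.

With $A_t$ denoting the number of new long tasks, it follows that
$$Y_t=\min\{A_t,\ (n/6-\xi_t-y_{t-1})^+\}. \tag{16}$$

Take $K=\lfloor n/2304\rfloor$. Let $\mathcal E_t$ be the event on which
$$A_s\ge n/4\ \ (t<s\le t+K),\qquad \max_{j\le K}|S_{t,j}|\le n/24,\qquad |S_{t,K}|\ge\sqrt{nK}/4 .$$
Since $\mathbb EA_s\to n/3$, Hoeffding's inequality shows that the first condition fails with probability at most $Ke^{-cn}$ for large $t$. By Kolmogorov's inequality, the second fails with probability at most $144K/n\le1/16$. With (15), we get $\mathbb P(\mathcal E_t)\ge1/10$ for large $n$ and $t$.

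We claim that $|y_t|+|y_{t+K}|\ge|S_{t,K}|$ on $\mathcal E_t$. This is immediate if $|y_t|>n/24$. Otherwise, induction on $j\le K$ shows that neither truncation in (16) takes effect, and that
$$(-1)^{t+j}y_{t+j}=(-1)^ty_t-S_{t,j},\qquad |y_{t+j}|\le n/12 .$$
Taking $j=K$ proves the claim.

Consequently $\langle|y_t|\rangle\ge\sqrt{nK}/80\ge cn$. By (14), $g\ge cn$ for large $n$.

For the second assertion, suppose $A_t\ge n/6$. By (16), $y_t$ is the projection of $-\xi_t-y_{t-1}$ onto an interval containing $0$. The projection of $-y_{t-1}$ is zero or has the opposite sign to $y_{t-1}$, and projection is $1$-Lipschitz. Hence $|y_t-y_{t-1}|\ge|y_{t-1}|-|\xi_t|$. Since $\mathbb E|\xi_t|\le\sqrt n$ and $\mathbb P(A_t<n/6)\le e^{-cn}$ for large $t$, we obtain $\langle|Y_t-Y_{t-1}|\rangle\ge cn$. ∎

## Appendix D: Proof of Theorem 4

The loss is always at most $CN$, so we may assume that $N$ is large. For fixed $N$, all estimates below are for sufficiently large $t$. Put
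$$K=\lceil\sqrt N\rceil,\qquad \kappa=\frac{9D}{\epsilon\sqrt N}.$$
By (R3), $M+K\le N$. Write $\psi_{(1)}\ge\dots\ge\psi_{(N)}$ for the ordered reports in slot $t$, and define the *smoothed cutoff*
$$\mu_t=\frac1K\sum_{j=1}^K\psi_{(M+j)} .$$
A *switch* occurs when slots $t-1$ and $t$ lie in one block and $u_{i,t}\ne u_{i,t-1}$. Let $W_t$ be the number of switches in slot $t$. The main work is to show that $\langle W_t\rangle\le C/\eta$.

*1) A good event.* Let $G_t$ be the event on which both of the following hold.

- At most $M-2$ base indices exceed $\lambda^*+\eta$, and at least $M+K+1$ exceed $\lambda^*-\eta$.
- Every open subinterval of $[\lambda^*-2\eta,\lambda^*+2\eta]$ of length $\kappa$ contains the base indices of at least $K+2$ users who start a block in slot $t$.

For $\lambda\ge0$, the stationary mean of $\#\{i:v_{i,t}>\lambda\}$ is $d(\lambda)$. By (R3), (4) and Hoeffding's inequality, the first condition fails with probability at most $e^{-cN^{1/3}}$.

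A block has length at most $D$. By (R3), an interval of length $\kappa/3$ near $\lambda^*$ therefore contains, in stationary mean, at least $\epsilon N\kappa/(3D)=3\sqrt N$ base indices of users who start a block. Apply the Chernoff bound to each cell of a grid of mesh $\kappa/3$. Together with the previous estimate, this gives
$$\mathbb P(G_t^c)\le e^{-cN^{1/3}} . \tag{17}$$

A report differs from its base index by at most $\eta$, and equals it at the start of a block. Moreover, at most $K$ reports lie strictly between $\psi_{(M+K)}$ and $\psi_{(M-1)}$. Hence on $G_t$,
$$\lambda^*-2\eta\le\psi_{(M+K)}\le\psi_{(M-1)}\le\lambda^*+2\eta,\qquad \psi_{(M-1)}-\psi_{(M+K)}\le\kappa . \tag{18}$$
This holds whatever the earlier selections were. It also holds if one user's report is replaced by $-2$.

*2) A potential inequality.* Define
$$P_t=\sum_iu_{i,t}v_{i,t},\qquad \phi_{i,t}(\mu)=(v_{i,t-1}-\mu)^+-(v_{i,t}-\mu)^+,$$
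$$r_{i,t}=(\psi_{i,t}-\mu_t)^+-u_{i,t}(\psi_{i,t}-\mu_t)\ge0 .$$
The term $r_{i,t}$ is nonzero only for unselected users whose report exceeds $\mu_t$. There are at most $K$ such users. By (17) and (18),
$$\mathbb E\sum_ir_{i,t}\le K\kappa+CN\,\mathbb P(G_t^c)\le C . \tag{19}$$

Exactly $M$ users are selected in each slot, so $P_t-P_{t-1}=\sum_i\Delta_i$, where
$$\Delta_i=u_{i,t}(v_{i,t}-\mu_t)-u_{i,t-1}(v_{i,t-1}-\mu_t).$$

If slots $t-1$ and $t$ are not in one block, then $\psi_{i,t}=v_{i,t}$, and so $\Delta_i\ge-r_{i,t}-\phi_{i,t}(\mu_t)$. If they are in one block, then $\phi_{i,t}\equiv0$ and there are three cases.

- Without a switch, $\Delta_i=0$.
- For a switch from $0$ to $1$, $\Delta_i=\eta+(\psi_{i,t}-\mu_t)\ge\eta-r_{i,t}$.
- For a switch from $1$ to $0$, $\Delta_i=\eta-(\psi_{i,t}-\mu_t)\ge\eta-r_{i,t}$.

Summing over the users gives
$$\eta W_t\le P_t-P_{t-1}+\sum_ir_{i,t}+\sum_i\phi_{i,t}(\mu_t). \tag{20}$$
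For fixed $\mu$, the stationary mean of $\phi_{i,t}(\mu)$ is zero. It remains to control the dependence of $\mu_t$ on user $i$.

*3) Stability of the smoothed cutoff.* Fix $i$. For $0\le s\le t$, run the policy on the same arrivals, except that user $i$ reports $-2$ in every slot after $s$. Call this run $s$, and let $\mu_t^s$ be its smoothed cutoff in slot $t$. Then $\mu_t^t=\mu_t$, and $\mu_t^s$ depends on user $i$ only through $\sigma_{i,1},\dots,\sigma_{i,s}$.

We claim that in every slot the sets selected in runs $s$ and $s-1$ differ by at most one exchange. They agree before slot $s$. In slot $s$ only one report differs, so the claim holds there.

Now consider a later slot. Suppose that in the previous slot user $p$ was selected only in the first run and user $p'$ only in the second. (If the sets agreed, they agree again.) By (8), only $p$ can now report more in the first run than in the second, and only $p'$ can report more in the second.

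If the new sets differed by two or more exchanges, we could choose $j\ne p$ selected only in the first run and $j'\ne p'$ selected only in the second. User $j$ outranks $j'$ in the first run. Passing to the second run does not lower the report of $j$ or raise that of $j'$, so $j$ outranks $j'$ there too. This contradiction proves the claim.

In slot $t$, the two report vectors $\psi$ and $\psi'$ thus differ in at most two coordinates. Hence $\psi'_{(j)}\le\psi_{(j-2)}$, and the same holds with the runs exchanged. Summing over $M<j\le M+K$ and using (18) gives $|\mu_t^s-\mu_t^{s-1}|\le2\kappa/K$ on $G_t$. The reports are bounded, so (17) yields
$$\mathbb E|\mu_t^s-\mu_t^{s-1}|\le C/N,\qquad 1\le s\le t . \tag{21}$$

*4) The number of switches.* Write
$$\phi_{i,t}(\mu_t)=\phi_{i,t}(\mu_t^0)+\sum_{s=1}^t\big[\phi_{i,t}(\mu_t^s)-\phi_{i,t}(\mu_t^{s-1})\big].$$
Since $\mu_t^0$ is independent of user $i$, the first term has mean at most $C\rho^t$ by (4).

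For term $s$, condition on the $\sigma$-field $\mathcal H$ generated by the other users' arrivals and by $\sigma_{i,1},\dots,\sigma_{i,s}$. Both cutoffs are $\mathcal H$-measurable. The Lipschitz function $\mu\mapsto\mathbb E[\phi_{i,t}(\mu)\mid\mathcal H]$ has, almost everywhere, the derivative
$$\mathbb P(v_{i,t}>\mu\mid\mathcal H)-\mathbb P(v_{i,t-1}>\mu\mid\mathcal H).$$
This is at most $C\rho^{t-s}$ in absolute value, by (4) if $s<t$ and trivially if $s=t$. By (21), term $s$ therefore has mean at most $C\rho^{t-s}/N$.

Summing over $s$ and $i$ gives $\limsup_t\mathbb E\sum_i\phi_{i,t}(\mu_t)\le C$. Now average (20) over time. Since $|P_t|\le CN$, the potential terms vanish in the limit, and (19) gives
$$\langle W_t\rangle\le C/\eta . \tag{22}$$

*5) The loss.* On $G_t$, (18) shows that every user with $v_{i,t}>\lambda^*+3\eta$ is selected and that no user with $v_{i,t}<\lambda^*-3\eta$ is selected. In particular, all selections occur at ages below $X$, so $I_t=0$.

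Call a task *clean* if it has no switch and $G_t$ holds throughout its stay. Call a block *marginal* if its slope is within $3\eta$ of $\lambda^*$. The numbers $w_j-E$ belong to a finite set depending only on $F$ and $D$. For large $N$, a task therefore has at most one marginal block.

In a clean task, every block is served entirely or not at all, and the served blocks form an initial segment. Its number $x$ of selections is then a vertex of $\bar f$, so $f(x)=\bar f(x)$. It follows that $\ell(x)=0$ if the task has no marginal block, and $\ell(x)\le3D\eta$ otherwise. By (R2), tasks with a marginal block arrive at total rate at most $CN\eta$.

Tasks that are not clean arrive at rate at most $\langle W_t\rangle+Ne^{-cN^{1/3}}$, and each loses at most $C$. Substituting these bounds and (22) into (5) gives
$$R_{\rm Relax}-R_{\rm DI}\le C\Big(N\eta^2+\frac1\eta+Ne^{-cN^{1/3}}\Big)\le CN^{1/3}. \qquad ∎$$

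## References

[1] Y. Xu, P. Cheng, Z. Chen, M. Ding, B. Vucetic, and Y. Li, "Task offloading for large-scale asynchronous mobile edge computing: An index policy approach," arXiv:2012.08718, 2020.

[2] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, vol. 25A, 1988.

[3] Z. Yu, Y. Xu, and L. Tong, "Deadline scheduling as restless bandits," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[4] R. R. Weber and G. Weiss, "On an index policy for restless bandits," *J. Appl. Probab.*, vol. 27, 1990.

[5] I. M. Verloop, "Asymptotically optimal priority policies for indexable and nonindexable restless bandits," *Ann. Appl. Probab.*, vol. 26, 2016.

[6] N. Gast, B. Gaujal, and C. Yan, "Exponential asymptotic optimality of Whittle index policy," *Queueing Syst.*, vol. 104, 2023.

[7] A. Ghosh, D. Nagaraj, M. Jain, and M. Tambe, "Indexability is not enough for Whittle: Improved, near-optimal algorithms for restless bandits," arXiv:2211.00112, 2022.

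[8] Y. Hong, Q. Xie, Y. Chen, and W. Wang, "Restless bandits with average reward: Breaking the uniform global attractor assumption," arXiv:2306.00196, 2023.

[9] X. Zhang, Y. Hong, and W. Wang, "Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs," arXiv:2502.06072, 2025.

[10] Y. Hong, X. Zhang, Q. Xie, Y. Chen, and W. Wang, "Achieving an $O(1/N)$ optimality gap in average-reward weakly-coupled MDPs," arXiv:2609.38132, 2026.

[11] J. Kim and R. S. Randhawa, "The value of dynamic pricing in large queueing systems," *Oper. Res.*, vol. 66, 2018.

[12] S. R. Balseiro, W. Ma, and W. Zhang, "Dynamic pricing for reusable resources: The power of two prices," arXiv preprint, 2023.

[13] O. Bousquet and A. Elisseeff, "Stability and generalization," *J. Mach. Learn. Res.*, vol. 2, 2002.

[14] M. G. Crandall and L. Tartar, "Some relations between nonexpansive and order preserving mappings," *Proc. Amer. Math. Soc.*, vol. 78, 1980.
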